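# Natural Compression for Counting Knapsack Solutions in Deterministic Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counting the solutions of a knapsack inequality with $n$ items is a basic #P-hard problem. To our knowledge, the fastest approximation schemes for constant accuracy take time $\tilde O(n^{1.5})$ with randomization and $\tilde O(n^{2.5})$ without it. We give a *deterministic* $(1\pm\varepsilon)$-approximation in time $\tilde O(n+\sqrt n\,\varepsilon^{-10})$, which is *optimal up to logarithmic factors* for all $\varepsilon\ge n^{-1/20}$. The main tool comes from gradient compression. Natural compression rounds a vector to a geometric grid, and achieves small relative variance with logarithmically many levels. We apply it to the differences between the weights and suitable local medians, and prove a dichotomy. Either a closed formula gives the number of solutions, or the instance can be compressed to $\mathrm{poly}(\log n,1/\varepsilon)$ distinct weights while its solution set changes by only an $O(\varepsilon)$ fraction.

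## 1 Introduction

Given positive integers $w_1,\dots,w_n$ and $T$, the problem #Knapsack asks for
$$N:=|\Omega(w)|,\qquad \Omega(w):=\Big\{x\in\{0,1\}^n:\ \sum_i w_ix_i\le T\Big\}.\tag{1}$$
Counting the Boolean points of any halfspace reduces to (1) by complementing variables, and so does computing a tail probability of a Rademacher sum. We seek an estimate of $N$ with relative error $\varepsilon$, returned as a floating-point number. We use a word RAM with words of $\Theta(\log(nT/\varepsilon))$ bits, and $\tilde O$ hides powers of $\log(n/\varepsilon)$.

**Approximate Counting.** Morris and Sinclair (2004) gave the first fully polynomial randomized scheme. Dyer (2003) replaced their Markov chain by rounding, dynamic programming and rejection sampling. Feng and Jin (2025) refined his approach to reach subquadratic time. Deterministic schemes were found by Gopalan et al. (2011) and accelerated by Gawrychowski et al. (2018); see Table 1. These results leave open whether near-linear time is possible, and whether any deterministic scheme is subquadratic.

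| Approach | Deterministic | Running time |
|---|---|---|
| Dyer (2003) | no | $\tilde O(n^{2.5}+n^2\varepsilon^{-2})$ |
| Gopalan et al. (2011) | yes | $\tilde O(n^3\varepsilon^{-1})$ |
| Gawrychowski et al. (2018) | yes | $\tilde O(n^{2.5}\varepsilon^{-1.5})$ |
| Feng and Jin (2025) | no | $\tilde O(n^{1.5}\varepsilon^{-2})$ |
| **New** | **yes** | $\tilde O(n+n^{0.5}\varepsilon^{-10})$ |

*Table 1: Approximation schemes for #Knapsack.*

**Rounding the Weights.** Dyer's approach rounds weights to a uniform grid, whose resolution must absorb the sum of $n$ rounding errors. Gradient compression meets a similar obstacle: uniform dithering (Alistarh et al., 2017) uses about $\sqrt n$ levels to bound the relative variance of an $n$-dimensional vector. Horváth et al. (2022) showed that rounding to powers of two, which they call *natural compression* and *natural dithering*, needs only $O(\log n)$ levels.

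This idea cannot be applied directly to $w$, since $N$ is sensitive to arbitrarily small relative changes. For example, if all weights equal $4T/n$ and $4$ divides $n$, any increase of the weights destroys a constant fraction of the solutions. We therefore compress the *residuals* of the weights around local medians. The residuals then play two roles. They bound the rounding error from above, and they bound from below the scale on which solutions are spread out near the capacity.

**Summary of Contributions.**

- **Near-linear deterministic counting.** We answer both questions above (Theorem 7). The bound improves on the deterministic entries of Table 1 when $\varepsilon\gg n^{-4/17}$, and on all entries when $\varepsilon\gg n^{-1/8}$.
- **Compression of knapsack instances.** When the residuals are small, $\tilde O(\varepsilon^{-3})$ distinct weights describe almost the same solution set (Theorem 5). The error is relative to $N$, which may be an exponentially small fraction of $2^n$.
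- **A formula for all other instances.** When the residuals are large, a Gaussian formula has relative error $O(\varepsilon)$ (Theorem 4).

**Conventions.** It suffices to achieve error $O(\varepsilon)$ when $1/\varepsilon\ge4$ is an integer and $n$ exceeds an absolute constant. We delete all items with $w_i>T$. If $\varepsilon<n^{-1/4}$, the algorithm of Gawrychowski et al. already takes time $\tilde O(\sqrt n\,\varepsilon^{-10})$, so we assume $\varepsilon\ge n^{-1/4}$. We put
$$L:=\lceil\ln n\rceil^2,\qquad K:=L^4/\varepsilon^2.$$
A quantity is *negligible* if it is at most $n^{O(1)}e^{-\Omega(L)}$. Such a quantity is $o(\varepsilon)$ even after multiplication by a fixed power of $n$.

## 2 Natural Grids

We use the levels of natural dithering in an integer form, with ratio about $1+\eta$ in place of $2$.

**Definition 1 (Natural grid).** For $\eta\in(0,1]$ and $\rho\ge0$, the grid $\mathcal G(\eta,\rho)$ has levels
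$$l_0=0,\qquad l_{r+1}=l_r+\max\{1,\lfloor\eta(l_r+\rho)\rfloor\}.$$
The intervals $[l_r,l_{r+1})$ are its *cells*.

**Lemma 2.** *(i) Integers $u\le u'$ in one cell satisfy $u'-u\le\eta(u+\rho)$. An integer $u\ge0$ that is not a level is within $\eta(u+\rho)$ of both neighboring levels.*

*(ii) The number of levels in $[0,U]$ is $O\big(1+\eta^{-1}\ln(1+U/(1+\rho))\big)$.*

We use this grid three times: for the weights, for their residuals and for their ranks.

## 3 Exponential Tilting

For $\lambda\ge0$, let $y_i:=\lambda w_i$ and $p_i:=1/(1+e^{y_i})\le1/2$. Let $\mu$ be the product measure with $\mu(x_i=1)=p_i$. Expectations refer to $\mu$. Define
$$S(x):=\sum_iw_ix_i,\qquad X:=\lambda(S-T),\qquad B:=e^{\lambda T}\prod_i(1+e^{-y_i}),$$
and $\sigma^2:=\mathrm{Var}\,X=\sum_iy_i^2p_i(1-p_i)\le n$. Since $\mu(x)=e^{-X(x)}/B$, every set $A$ of Boolean vectors satisfies
$$|A|=B\cdot\mathrm E[e^X\mathbf 1_A].\tag{2}$$
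Call $\lambda$ *admissible* if $\mathrm ES\le T$ and $\mathrm EX\ge-2$.

**Lemma 3.** *(i) If an instance has at most $n$ items and $\lambda$ is admissible, then $N\ge B/n^7$.*

*(ii) In time $\tilde O(n)$ we can choose $\lambda$ and delete items so that $N$ loses at most an $\varepsilon$ fraction, $\lambda$ is admissible for the remaining instance, and all remaining items have $y_i\le L$.*

All notation now refers to the remaining instance, with $n$ an upper bound on its number of items. By (2) and Lemma 3,
$$\text{if }A\subseteq\{X\le1\}\text{ and }\mu(A)\text{ is negligible, then }|A|/N\text{ is negligible.}\tag{3}$$

**Residuals and pairs.** Group the items by the cells of $\mathcal G(\varepsilon/(2L),1/(n\lambda))$ that contain their weights. If $\lambda=0$, use a single cell. By Lemma 2 there are $\tilde O(1/\varepsilon)$ cells.

In each cell, let $c$ be the weight of a median item, and define the *residuals* $u_i:=w_i-c$. Pair the lightest item with the heaviest, the second lightest with the second heaviest, and so on. An unpaired item has residual zero. For a pair $g=(i,j)$ with $w_i\le w_j$, put
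$$a_g:=w_j-w_i=|u_i|+|u_j|,\qquad \pi_g:=\mu(x_i\ne x_j).$$
We have $\pi_g=p_i+p_j(1-2p_i)$. Together with Lemma 2, this gives
$$p_j\le p_i\le\pi_g\le4p_i(1-p_i),\qquad \lambda a_g\le\frac{\varepsilon}{2L}\Big(y_i+\frac1n\Big)\le\varepsilon.\tag{4}$$
Given $x_i\ne x_j$, the two outcomes have odds $e^{\lambda a_g}$, so each has probability at least $1/3$. Our dichotomy is governed by
$$V:=\sum_g\pi_ga_g^2.$$

**Theorem 4.** *If $\lambda^2V\ge L^3/2$, then $N=(1\pm O(\varepsilon))\,B/(\sigma\sqrt{2\pi})$.*

The formula is the non-lattice approximation of Bahadur and Ranga Rao (1960). Barvinok and Hartigan (2010) use related formulas to count integer points. Theorem 4 supplies an easily tested condition for its validity, and the failure of this condition is what makes compression possible.

## 4 Natural Compression of a Knapsack

Assume now that $\lambda^2V\le L^3$. We compress the weights in three steps.

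**Choosing the scale.** For $\delta>0$, let
$$\Phi(\delta):=\sum_g\pi_g\min\{a_g^2/\delta^2,1\}.$$
This function is continuous, nonincreasing, and tends to zero. We choose either some $\delta\ge1$ with $K\le\Phi(\delta)\le2K$, or $\delta=0$, the latter being allowed when $\Phi(1)\le2K$. At least one choice is available. Since $\Phi(\delta)\le V/\delta^2$, both choices give $\lambda\delta\le1$.

The *head* $H$ consists of the items in pairs with $a_g>\delta$. All other items form the *tail*. This split resembles the critical index of Servedio (2007). By (4) and the integrality of the $a_g$,
$$\sum_{i\in H}p_i\le4K,\qquad \sum_{i\notin H}p_iu_i^2\le2K\delta^2,\qquad |u_i|\le\delta\quad(i\notin H).\tag{5}$$

**Compressing the tail.** Let $\eta:=\varepsilon/L^3$. Keep the sign of each tail residual and round its magnitude to a neighboring level of $\mathcal G(\eta,\delta/n)$. Magnitudes that are already levels stay unchanged. Let $\zeta_i$ be the resulting change in $w_i$.

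Natural compression picks the direction at random to remove bias. We only need the aggregate bias to be small, so we process the items in order and choose the sign of $\zeta_i$ opposite to the running sum of the $p_j\zeta_j$. This ensures
$$|\zeta_i|\le\eta(|u_i|+\delta/n)\le2\eta\delta,\qquad \Big|\sum_{i\notin H}p_i\zeta_i\Big|\le4\eta\delta,\tag{6}$$
with a factor of two to spare in the last bound. Call the new weight vector $w'$.

**Compressing the head.** The head may contain many items, each with small $p_i$. Here we round ranks, as in the geometric grouping of Karmarkar and Karp (1982). Rank the head items $1,\dots,|H|$ by increasing weight, and let $M:=KL/\varepsilon$. For a rank $r$, let $\bar r$ be the least level of $\mathcal G(1/M,0)$ that is at least $r$, capped at $|H|$. Give the item of rank $r$ the weight of the item of rank $\bar r$. Call the final integer vector $\tilde w$. Nothing below requires its entries to be positive.

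**Theorem 5.** *If $\lambda^2V\le L^3$, then $\tilde w$ takes $\tilde O(\varepsilon^{-2})$ values on the tail and $\tilde O(\varepsilon^{-3})$ values on the head, and*
$$|\Omega(w)\,\triangle\,\Omega(\tilde w)|=O(\varepsilon)N.$$

## 5 The Counting Algorithm

A compressed instance still has up to $n$ items, but items of equal weight can be processed together.

**Theorem 6.** *In the setting of Theorem 5, a number $(1\pm O(\varepsilon))N$ can be computed deterministically in time $\tilde O(n+\sqrt n\,\varepsilon^{-10})$.*

The complete algorithm is as follows.

1. Choose $\lambda$ and delete items as in Lemma 3.
2. Form the cells and pairs, and compute $V$.
3. If $\lambda^2V\ge3L^3/4$, return $B/(\sigma\sqrt{2\pi})$.
4. Otherwise compute $\tilde w$ and apply Theorem 6.

**Theorem 7.** *A deterministic algorithm approximates #Knapsack within a factor $1\pm\varepsilon$, for every instance and every $\varepsilon\in(0,1)$, in time $\tilde O(n+\sqrt n\,\varepsilon^{-10})$. In particular, it takes time $\tilde O(n+\varepsilon^{-20})$.*

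The linear term is necessary for $\varepsilon<1/3$. If all weights are $1$ and $T=n$, then raising any one weight to $n+1$ halves the count, so every weight must be read.

## 6 Conclusions and Future Work

Geometric rounding of residuals determines the dependence on $n$ in approximate knapsack counting, up to logarithmic factors. We have not optimized the exponent of $1/\varepsilon$. It would be interesting to reach $\tilde O(n+\varepsilon^{-2})$, and to handle a fixed number of simultaneous constraints in near-linear time.

# Appendix

## A Details and Proofs for Sections 2 and 3

### A.1 Proof of Lemma 2

A cell containing an integer other than $l_r$ has length at least two. Its length is then $\lfloor\eta(l_r+\rho)\rfloor$, which proves (i).

Since $\max\{1,\lfloor z\rfloor\}\ge z/2$, we have $l_{r+1}+\rho\ge(1+\eta/2)(l_r+\rho)$. Together with $l_1+\rho\ge1+\rho$, this proves (ii). ∎

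### A.2 Proof of Lemma 3

**Part (i).** Markov's inequality gives $\mu(S\le(1+1/n)T)\ge1/(n+1)$. Take a vector in this event and remove its heaviest selected item, if it has one. This multiplies $S$ by at most $1-1/n$, so the result is a solution. The map does not decrease $\mu(x)$ and is at most $(n+1)$-to-one. Hence
$$\mu(S\le T)\ge(n+1)^{-2}.$$

Cantelli's inequality gives $\mu(X>-3)\ge1/(1+\sigma^2)\ge1/(n+1)$. Let $L_0:=\ln(2n(n+1))\ge3$. The probability of selecting some item with $y_i>L_0$ is at most $1/(2(n+1))$. So the event $\mathcal E$ that $X>-3$ and no such item is selected has probability at least $1/(2(n+1))$.

Draw $x,x'$ independently from $\mu$, and change $x$ into $x'$ one coordinate at a time in a fixed order. Each of the at most $n+1$ vectors on this path has law $\mu$. With probability at least $1/(2(n+1)^3)$, the vector $x$ is a solution and $x'\in\mathcal E$.

In that case, consider the last solution on the path. Either it is $x'$, or adding one item of $x'$ makes it infeasible. In both cases it has $X>-L_0$. A union bound over the path yields
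$$\mu(S\le T,\ X>-L_0)\ge\frac1{2(n+1)^4}.$$
By (2), $N/B\ge1/(4(n+1)^6)\ge n^{-7}$.

**Part (ii).** If $\frac12\sum_iw_i\le T$, take $\lambda=0$. Otherwise, $\mathrm ES$ exceeds $T$ at $\lambda=0$, decreases in $\lambda$, and is at most $n/(e\lambda)=T/e$ at $\lambda=n/T$. Its derivative has magnitude at most $nT^2/4$. Thus $O(\log n)$ bisection steps find $\lambda\le n/T$ with $T-T/n\le\mathrm ES\le T$. In both cases $\mathrm EX\ge-1$.

Delete the items with $y_i>L$. By (2) and part (i), at most $n^8e^{-L}N\le\varepsilon N$ solutions use such an item. The deletion does not increase $\mathrm ES$, and it lowers $\mathrm EX$ by at most $nLe^{-L}\le1$. So $\lambda$ remains admissible. ∎

### A.3 Proof of Theorem 4

By (4), $\lambda^2V\le\varepsilon^2(4\sigma^2+1)/(2L^2)$. The hypothesis therefore implies $\sigma\ge L/\varepsilon$. Let
$$\varphi(t):=\mathrm Ee^{\mathrm itX},\qquad \varphi_0(t):=\exp(\mathrm it\,\mathrm EX-\sigma^2t^2/2).$$

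**Low frequencies.** We use Petrov (1975, Chapter V, Lemma 1). Suppose a sum of independent centered variables has variance one, and its summands' third absolute moments add up to $\ell$. Then its characteristic function differs from $e^{-s^2/2}$ by at most $16\ell|s|^3e^{-s^2/3}$ for $|s|\le1/(4\ell)$.

For $(X-\mathrm EX)/\sigma$ we have $\ell\le L/\sigma$, since $y_i\le L$. Hence
$$\int_{|t|\le1/(4L)}|\varphi-\varphi_0|\,dt=O(L/\sigma^2)=O(\varepsilon/\sigma).$$
Also $\int_{|t|>1/(4L)}|\varphi_0|\,dt\le4L\int|t||\varphi_0|\,dt=O(\varepsilon/\sigma)$.

**Intermediate frequencies.** For $\alpha\in[1/3,2/3]$ and $|\theta|\le1$,
$$|\alpha+(1-\alpha)e^{\mathrm i\theta}|\le1-2\alpha(1-\alpha)\sin^2(\theta/2)\le1-\theta^2/25.$$
Let $|t|\le1/\varepsilon$, so that $|t|\lambda a_g\le1$. Conditioning on whether $x_i\ne x_j$ shows that the pair $g=(i,j)$ contributes to $\varphi(t)$ a factor of modulus at most $1-\pi_gt^2\lambda^2a_g^2/25$. Therefore
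$$|\varphi(t)|\le e^{-t^2\lambda^2V/25}\le e^{-L/800}\qquad\text{for }1/(4L)\le|t|\le1/\varepsilon.$$

**Smoothing.** Let $U$ be independent of $X$, with density proportional to $(\sin(u/4)/u)^4$. It has a finite first moment. Its characteristic function $\kappa$ vanishes outside $[-1,1]$ and satisfies $|1-\kappa(t)|=O(|t|)$. The estimates above give
$$\int|\varphi(t)\kappa(\varepsilon t)-\varphi_0(t)|\,dt=O(\varepsilon/\sigma).$$
By Fourier inversion, the density of $X+\varepsilon U$ is uniformly within $O(\varepsilon/\sigma)$ of the normal density with mean $\mathrm EX\in[-2,0]$ and variance $\sigma^2$. For $f(s):=e^s\mathbf 1_{s\le0}$, it follows that
$$\mathrm Ef(X+\varepsilon U)=\frac{1\pm O(\varepsilon)}{\sigma\sqrt{2\pi}}.$$

**Removing the smoothing.** The density of $X+\varepsilon U$ is $O(1/\sigma)$, and $|U|=O(1)$ with probability at least $1/2$. So $\mu(X\in I)=O((|I|+\varepsilon)/\sigma)$ for every interval $I$.

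The variation measure $|df|$ has total mass two. By Fubini's theorem,
$$\mathrm E|f(X+u)-f(X)|\le\int\mu(|X-s|\le|u|)\,|df|(s)=O\Big(\frac{|u|+\varepsilon}{\sigma}\Big).$$
Averaging over $u=\varepsilon U$ gives $\mathrm Ef(X)=(1\pm O(\varepsilon))/(\sigma\sqrt{2\pi})$. Finally, $\lambda>0$, so (2) gives $N=B\,\mathrm Ef(X)$. ∎

## B Details and Proofs for Section 4

Throughout this section, $\lambda^2V\le L^3$.

### B.1 Three Lemmas Needed for the Proof of Theorem 5

The first lemma is a relative form of the Littlewood–Offord inequality. It builds on the antichain argument of Erdős (1945) and the random chains of Lubell (1966).

**Lemma 8 (Few vectors lie near the capacity).** *If $\delta>0$, then $O(\varepsilon)N$ vectors satisfy $T-\delta/6<S(x)\le T+\delta/6$.*

**Proof.** *Blocks.* Each term of $\Phi(\delta)$ is at most one. Greedily collect pairs into disjoint blocks whose terms sum to a number in $[1,2)$, and ignore any remainder. There are between $K/3$ and $2K$ blocks. For a block $\beta$, let
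$$Y_\beta:=\sum_{g=(i,j)\in\beta}a_g(x_j-x_i).$$
These variables are independent. Call $\beta$ *active* if $|Y_\beta|\ge\delta/3$.

We claim that each block is active with probability at least $1/70$. The variable $x_j-x_i$ takes each of the values $\pm1$ with probability at least $\pi_g/3$. We may therefore generate it by *marking* $g$ with probability $2\pi_g/3$, using a fair sign if $g$ is marked, and using a suitable other law if it is not.

Let $W$ be the sum of $\min\{a_g^2/\delta^2,1\}$ over the marked pairs of $\beta$. Then $\mathrm EW\ge2/3$ and $\mathrm{Var}\,W\le\mathrm EW$. The Paley–Zygmund inequality gives $W\ge1/3$ with probability at least $1/10$.

Condition on such a marking and on the values of the unmarked pairs. Now $Y_\beta$ is a constant plus a Rademacher sum, so
$$\mathrm EY_\beta^2\ge\delta^2/3,\qquad \mathrm EY_\beta^4\le3(\mathrm EY_\beta^2)^2.$$
By Paley–Zygmund again, $Y_\beta^2\ge\delta^2/9$ with conditional probability at least $4/27$. This proves the claim.

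*Cubes.* To *swap* a block, exchange $x_i$ and $x_j$ in each of its pairs. This negates $Y_\beta$ and changes $S$ by $-Y_\beta$. In particular, it preserves the set of active blocks.

Swaps of active blocks therefore partition the Boolean vectors into cubes. On a cube with $d$ active blocks, use the coordinates $z_\beta:=\mathbf 1_{Y_\beta>0}$. Then
$$S=\text{const}+\sum_{\beta\text{ active}}z_\beta|Y_\beta|.\tag{7}$$
Let $r:=\sum_{\beta\text{ active}}z_\beta$ be the level of $x$ in its cube. Call $x$ *regular* if $d\ge K/500$ and $r\ge(1-\varepsilon)d/2$.

*Irregular vectors.* We have $\mathrm Ed\ge K/210$, so $\mu(d<K/500)$ is negligible by Chernoff's bound.

Next, write $2r-d=\sum_\beta D_\beta$, where $D_\beta$ is the sign of $Y_\beta$ if $\beta$ is active and zero otherwise. The $D_\beta$ are independent. Conditionally on the cube, an active block has mean sign $-\tanh(\lambda|Y_\beta|/2)$. Thus $|\mathrm ED_\beta|\le\lambda\mathrm E|Y_\beta|$.

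Put $V_\beta:=\sum_{g\in\beta}\pi_ga_g^2$. Then $\mathrm{Var}\,Y_\beta\le V_\beta$. Since $\mathrm E(x_j-x_i)=-\pi_g\tanh(\lambda a_g/2)$, we also have $|\mathrm EY_\beta|\le\lambda V_\beta$. By Cauchy–Schwarz,
$$|\mathrm E(2r-d)|\le\sum_\beta\big(\lambda\sqrt{V_\beta}+\lambda^2V_\beta\big)\le\sqrt{2KL^3}+L^3=O(\varepsilon K/\sqrt L).$$
Hoeffding's inequality now gives $\mu(2r-d<-\varepsilon K/500)\le e^{-\Omega(\varepsilon^2K)}$. So the irregular vectors have negligible measure. The window in the lemma lies in $\{X\le1\}$, and by (3) it contains at most $\varepsilon N$ irregular vectors.

*Regular vectors.* Fix a cube with $d\ge K/500$, and let $A$ be its set of regular vectors in the window. By (7), every vector strictly below a member of $A$ in the cube order has $S\le T-\delta/6$. Hence $A$ is an antichain, and all these lower vectors are solutions.

Let $r\ge(1-\varepsilon)d/2$. Since $1/\varepsilon\le\varepsilon d/2$, every $s$ with $r-1/\varepsilon<s\le r$ satisfies
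$$\binom d{s-1}\Big/\binom ds=\frac s{d-s+1}\ge\frac{1-2\varepsilon}{1+2\varepsilon}\ge e^{-5\varepsilon}.$$
Consequently,
$$\binom dr\le e^5\varepsilon\sum_{j=1}^{1/\varepsilon}\binom d{r-j}.\tag{8}$$

Choose a uniformly random maximal chain of the cube, and give its vector at level $s$ the mass $\binom ds$. The expected mass of any subset equals its cardinality. The chain meets $A$ at most once, and when it does, all earlier vectors of the chain are solutions. By (8), $|A|$ is at most $e^5\varepsilon$ times the number of solutions in the cube. Summing over the cubes completes the proof. ∎

**Lemma 9 (Tail compression).** $|\Omega(w)\triangle\Omega(w')|=O(\varepsilon)N$.

**Proof.** If $\delta=0$, then $w'=w$. Otherwise let $R(x):=\sum_{i\notin H}\zeta_ix_i$. By (5) and (6), the rounding has small relative variance:
$$\mathrm{Var}\,R\le\sum_{i\notin H}p_i\zeta_i^2\le2\eta^2(2K+1)\delta^2\le6\delta^2/L^2.$$
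Put $\theta:=L/\delta\ge\lambda$. By (6), $\theta|\zeta_i|\le1$ and $\theta|\mathrm ER|\le1$. A centered variable $Z$ with $|Z|\le1$ satisfies $\mathrm Ee^Z\le e^{\mathrm EZ^2}$. By independence, $\mathrm Ee^{\theta|R|}\le2e^7$.

A vector in the symmetric difference has $|S-T|\le|R|$. Those with $|R|<\delta/6$ are counted by Lemma 8. By (2), the number of the others is at most
$$B\,\mathrm E\big[e^{\lambda|R|}\mathbf 1_{|R|\ge\delta/6}\big]\le Be^{\lambda\delta/6}\,\mathrm Ee^{\theta(|R|-\delta/6)}=O(n^7e^{-L/6})N.$$
This is a negligible fraction of $N$. ∎

**Lemma 10 (Head compression).** *We have $\Omega(\tilde w)\subseteq\Omega(w')$ and $|\Omega(\tilde w)|\ge(1-O(\varepsilon))N$.*

**Proof.** The inclusion holds because $\tilde w\ge w'$ coordinatewise.

Let $\mathcal F$ consist of the members of $\Omega(w')$ that select at most $12K$ head items. By (5) and Chernoff's bound, selecting more than $12K$ head items has negligible probability. So (3) and Lemma 9 give $|\mathcal F|\ge(1-O(\varepsilon))N$.

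The family $\mathcal F$ is closed under replacing a selected head item by an unselected one of lower rank. Hence the fraction $f_s$ of its members that select rank $s$ is nonincreasing in $s$. Since $\sum_sf_s\le12K$, we obtain $f_s\le12K/s$.

The map $\psi(r):=r+\lfloor r/M\rfloor$ is strictly increasing, and $\bar r\le\psi(r)$ by Lemma 2. The positive integers outside its range are $j(M+1)-1\ge jM$, for $j\ge1$. The fraction of $\mathcal F$ that selects any of these ranks is at most
$$\sum_{j=1}^n\frac{12K}{jM}\le\frac{12\varepsilon(1+\ln n)}L\le\varepsilon.$$
In every other member of $\mathcal F$, replace each selected rank $\psi(r)$ by $r$, simultaneously. The new weight of rank $r$ is the old weight of rank $\bar r\le\psi(r)$. This defines an injection into $\Omega(\tilde w)$. ∎

### B.2 Proof of Theorem 5

Lemmas 9 and 10 give $|\Omega(w')\setminus\Omega(\tilde w)|=O(\varepsilon)N$. Combining this with Lemma 9 bounds the symmetric difference.

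By Lemma 2, the rounded tail residuals take $\tilde O(1/\eta)=\tilde O(1/\varepsilon)$ values. Each is added to one of $\tilde O(1/\varepsilon)$ medians. The rounded head ranks take $\tilde O(M)=\tilde O(\varepsilon^{-3})$ values. ∎

## C Details and Proofs for Section 5

### C.1 Proof of Theorem 6

If no items remain, the answer is $1$. Otherwise divide the head and the tail separately into classes of equal compressed weight. There are $G=\tilde O(\varepsilon^{-3})$ classes. Let class $j$ have $m_j$ items of weight $v_j$, and let $k_j\le m_j/2$ be the sum of their probabilities $p_i$. Put $\gamma:=\varepsilon/(GL)$.

**Restricting the class counts.** If $k_j<100L$, set $h_j:=1$. Otherwise let $h_j$ be the largest power of two not exceeding $\max\{1,\sqrt{\gamma k_j}\}$. Take the integers $b\in[0,m_j]$ with
$$|b-k_j|\le\sqrt{k_jL}+L,$$
and extend this interval by fewer than $h_j$ points so that $h_j$ divides its size. Call the result $I_j$. If $k_j\ge100L$, then $I_j\subseteq[k_j/2,3k_j/2]$.

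By Bernstein's inequality, it has negligible probability that the number of selected items in some class $j$ lies outside $I_j$.

Write $[z]$ for a unit atom at $z$, and let $F_\nu(t):=\nu((-\infty,t])$. Define
$$\nu_j:=\sum_{b\in I_j}\binom{m_j}b[bv_j].$$
Then $F_{\nu_1*\dots*\nu_G}(T)$ counts the members of $\Omega(\tilde w)$ whose class counts all lie in the intervals $I_j$. By Theorem 5 and (3), this number is $(1\pm O(\varepsilon))N$.

Applying Cauchy–Schwarz separately to the tail and the head, and using $\varepsilon^{-2}\le\sqrt n$, gives
$$D:=\sum_j|I_j|=\tilde O\big(\sqrt{n\varepsilon^{-2}}+\sqrt{K\varepsilon^{-3}}+\varepsilon^{-3}\big)=\tilde O(\sqrt n/\varepsilon).\tag{9}$$

**Factoring the binomial coefficients.** Cut $I_j$ into pieces of $h_j$ consecutive integers. The number of pieces is $O(\sqrt{L/\gamma}+L)=\tilde O(\varepsilon^{-2})$. On a piece starting at $b_0$, replace $\binom{m_j}{b_0+s}$ by
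$$\binom{m_j}{b_0}q^s,\qquad q:=\frac{m_j-b_0}{b_0+1}.$$
This is exact if $h_j=1$. Otherwise, the second difference of $b\mapsto\ln\binom{m_j}b$ on $I_j$ has magnitude at most $1/b+1/(m_j-b)\le4/k_j$. The logarithm of each coefficient thus changes by at most $2h_j^2/k_j\le2\gamma$.

Let $\hat\nu_j$ be the modified measure. By binary expansion of $s$, each of its pieces factors as
$$\binom{m_j}{b_0}[b_0v_j]\ *\ \mathop{\ast}_{0\le r<\log_2h_j}\big([0]+q^{2^r}[2^rv_j]\big).\tag{10}$$

**Sparsifying.** We use the standard sparsification of distribution functions (Halman, 2016; Gawrychowski et al., 2018). Scan a sorted list of atoms. Keep the first, and keep a later atom whenever the cumulative mass exceeds $e^\gamma$ times its value at the last kept atom. Move the mass of each skipped atom to the next kept atom, or discard it if there is none.

The resulting measure $\nu'$ satisfies $e^{-\gamma}F_\nu\le F_{\nu'}\le F_\nu$ everywhere. Such inequalities are preserved by sums and by convolution with positive measures. Moreover, $\nu'$ has at most $1+\Lambda/\gamma$ atoms, where $e^\Lambda$ is the ratio of the total mass of $\nu$ to the mass of its leftmost atom.

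**The computation.** Start with $[0]$ and process the classes in order. For each piece of the current class, convolve a copy of the current measure with the factors in (10), sparsifying after each factor. Add the results over all pieces and sparsify once more. At the end, evaluate the distribution function at $T$.

Each class contributes $O(\gamma\log n)$ to the logarithmic error. The total is $O(G\gamma\log n)=O(\varepsilon)$, so the output is $(1\pm O(\varepsilon))N$.

**Running time.** Without sparsification, every intermediate measure would be the convolution of $\hat\nu_1,\dots,\hat\nu_{j-1}$ with a partial sum of the terms of $\hat\nu_j$. The ratio of total mass to leftmost mass is multiplicative under convolution. Adjacent binomial coefficients differ by a factor of at most $n$, so the factor contributed by class $j$ is $n^{O(|I_j|)}$. Sparsification changes the ratio by only $e^{O(\varepsilon)}$.

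Thus $\Lambda=O(D\log n)$ throughout. By (9), each sparsified list has $\tilde O(D/\gamma)=\tilde O(\sqrt n\,\varepsilon^{-5})$ atoms. There are $\tilde O(\varepsilon^{-5})$ pieces in total. Each costs $\tilde O(\sqrt n\,\varepsilon^{-5})$ time, including its share of the merge that ends its class. Forming the classes and a floating-point table of factorials takes a further $\tilde O(n)$ time. ∎

### C.2 Proof of Theorem 7

Correctness follows from Lemma 3 and Theorems 4–6, after rescaling $\varepsilon$ by a constant.

Cells, medians, pairs and ranks are found by sorting. The three grids have $\tilde O(\varepsilon^{-3})\le\tilde O(n)$ relevant levels. Between consecutive values of $a_g$, the function $\Phi$ has the form $c_1+c_2/\delta^2$, with coefficients given by partial sums. So solving $\Phi(\delta)=3K/2$, or detecting that $\Phi(1)<3K/2$, takes $\tilde O(n)$ time. All work outside Theorem 6 therefore takes time $\tilde O(n)$.

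It remains to account for finite precision. Weights, grid levels and atom positions are integers of $O(\log(nT))$ bits and are handled exactly. Here we use $\delta^2\le V\le nT^2$. The parameters $\lambda$ and $\delta$ are chosen as rationals of that size.

All other quantities are evaluated to relative error $n^{-C}$, for a large constant $C$, using floating-point numbers with $O(\log n)$-bit mantissas. Each exponential costs polylogarithmic time. This accuracy suffices for the following reasons.

- The bisection for $\lambda$ has a target interval of relative width $1/n$.
- The test on $\lambda^2V$, the choice of $\delta$ and the bias bound in (6) all have constant-factor slack. The estimates involving $I_j$ and $h_j$ tolerate such errors as well.
- The dynamic program combines masses only by adding and multiplying positive numbers. It performs polynomially many operations, and the powers in (10) have exponents at most $n$. The accumulated relative error is therefore $n^{O(1)-C}\le\varepsilon$. The same holds for $B$ and $\sigma$. ∎

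## D Limitations

The result is asymptotic. Its logarithmic factors are large, and we report no experiments. For very small $\varepsilon$, the earlier bounds in Table 1 remain better. The proof also uses the counting measure, both in Lemma 3 and in the swapping argument, and does not cover arbitrary product distributions on the items.
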